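\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\def\dif{{\mathord{\rm d}}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\sF{{\mathscr F}}
\def\sP{{\mathscr P}}
\newcommand{\var}[1]{\mathopen{\updownarrow}#1\mathclose{\updownarrow}}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title{\bf The sharp growth threshold for uniqueness of McKean--Vlasov multivalued stochastic differential equations with oblique subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the diffusion coefficient $g$ of a McKean--Vlasov multivalued equation with oblique subgradients may grow before uniqueness is lost. We construct an equation in a slab of $\mR^3$ that has a continuum of strong solutions with distinct laws. Its coefficients are smooth and globally Lipschitz, its oblique matrix does not depend on the law, and its degenerate noise satisfies $|g(x)|^2=O(|x|\log\log|x|)$. Conversely, if $|g|^2=o(|x|\log\log|x|)$, there is a unique square integrable strong solution, even when the oblique matrix depends on the law and is only Wasserstein--Lipschitz in it. For this we assume Lipschitz coefficients, a symmetric uniformly elliptic matrix with two bounded derivatives in the state, and the conditions of Gassous, R\u{a}\c{s}canu and Rotenstein on the convex potential. In the same class, $|g|^2=O(|x|(\log|x|)^p)$ guarantees weak existence exactly when $p\le1$. The examples show that the existence and uniqueness theorems of Wu, Hu and Yuan do not hold under linear growth.
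\end{abstract}

\section{Introduction}

Let $\Pi$ be a convex function on $\mR^m$. The multivalued stochastic differential equation
\[
\dif x(t)+\partial\Pi(x(t))\dif t\ni f(x(t))\dif t+g(x(t))\dif B(t)
\]
describes a diffusion constrained by $\Pi$. It was solved by C\'epa \cite{C}, and it contains normal reflection in a convex set \cite{T}. Gassous, R\u{a}\c{s}canu and Rotenstein \cite{GRR} replaced $\partial\Pi(x)$ by the set of oblique subgradients $H(x)\partial\Pi(x)$, with $H$ a symmetric uniformly elliptic matrix of class $C_b^2$. This brings oblique reflection \cite{LS} into the theory.

One can also let the coefficients depend on the law $\mu_t$ of $x(t)$. When $H$ is the identity, the monotonicity of $\partial\Pi$ allows the usual Gronwall argument for Lipschitz coefficients; see \cite{Sz,QG}. Wu, Hu and Yuan \cite{WHY} combined the two extensions in the equation
\begin{equation}\label{eq}
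\begin{cases}
\dif x(t)+H(x(t),\mu_t)\partial\Pi(x(t))\dif t\ni f(x(t),\mu_t)\dif t+g(x(t),\mu_t)\dif B(t),\quad t\in[0,T],\\
x(0)=x_0.
\end{cases}
\end{equation}
Their Theorem 3.2 asserts weak existence when $f,g$ grow linearly. Their Theorem 3.3 asserts strong existence and uniqueness when $f,g$ are Lipschitz and $H$ does not depend on $\mu$.

We ask how far uniqueness for Eq.\,\eqref{eq} extends. For a regular matrix and potential, the restriction on the law dependence of $H$ can be removed. What has to be restricted is the growth of $g$, and at a level far below linear growth. We measure it by the condition
\begin{equation}\tag{G$_\ell$}\label{G}
|g(x,\mu)|^2\le L\big[(1+|x|)\,\ell(|x|)+W_2(\mu,\delta_0)\big],
\end{equation}
where $\ell:[0,\infty)\to[1,\infty)$ is nondecreasing. Our results are the following.

\begin{itemize}
\item \emph{Non-uniqueness.} There is an equation with $\ell(r)\sim\log\log r$ that has a continuum of strong solutions with distinct laws (Theorem \ref{nonuniq}). Here $\Pi$ is the indicator of a slab in $\mR^3$, the noise is degenerate, and all coefficients are smooth and globally Lipschitz. The law enters only the drift, through the mean of one bounded function.

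\item \emph{Uniqueness up to that threshold.} Suppose that $\ell(r)=O(\log r)$ and
\[
\liminf_{r\to\infty}\frac{\ell(r)}{\log\log r}=0.
\]
Then Eq.\,\eqref{eq} has a unique square integrable strong solution, and $H$ may depend on $\mu$ (Theorem \ref{uniq}). Besides the Lipschitz and ellipticity assumptions of \cite{WHY}, we use the assumptions of \cite{GRR} on $\Pi$ and on the smoothness of $H$ in $x$. In this class the condition on the lower limit is necessary and sufficient (Corollary \ref{iff}).

\item \emph{Existence.} In the same class a weak solution exists if $\ell(r)=O(\log r)$ (Theorem \ref{exist}). For each $p>1$ there is an equation with $\ell(r)\sim(\log r)^p$ that has no solution on any interval $[0,T]$ (Theorem \ref{nonexist}).
\end{itemize}

Thus, in this class, $|g|\le C(1+|x|)^\alpha$ gives well-posedness for $\alpha\le\frac12$, while existence and uniqueness can each fail for every $\alpha>\frac12$. In particular, the two theorems of \cite{WHY} quoted above need a further hypothesis; see Remark \ref{why}.

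The iterated logarithm has the following informal explanation. Suppose two solutions are at distance $e^{-N}$. Then events of probability $e^{-N/4}$ matter to the mean field, and on such an event the noise can carry a particle to a distance of roughly $N$. In a slab, oblique reflection adds a drift of size $|g|^2$, which multiplies this distance by $e^{c\ell(N)}$ in unit time. From there, reflection separates the two solutions to order one in a time of about $e^{-c\ell(N)}$. The mean field then passes a separation of at least $e^{-N/2}$ to all particles. So solutions can branch if $\sum_j e^{-c\ell(2^j)}<\infty$, and this holds for some $c$ exactly when $\liminf\ell(r)/\log\log r>0$.

Several ingredients come from earlier work. Scheutzow \cite{Sch} showed that mean-field feedback can destroy uniqueness when the coefficients are only locally Lipschitz, and Bergerhausen, Nikolaev and Pr\"omel \cite{BNP} recently gave examples with H\"older diffusion coefficients. In our example the coefficients are globally Lipschitz and the instability comes from the boundary. Menshikov, Mijatovi\'c and Wade \cite{MMW} showed that oblique reflection causes explosion in narrowing domains (see also \cite{MV}). Our slab adapts their mechanism, with a growing noise in place of a shrinking width. In the positive results we use local variation estimates in the manner of \cite{T,LS}, the quadratic form of $H^{-1}$ as in \cite{GRR}, and a truncation argument of Osgood type as in Erny \cite{E}. These tools leave one difficulty. The a priori estimates make $t\mapsto H^{-1}(x,\mu_t)$ only $\frac12$-H\"older, which is not enough for It\^o's formula. We obtain the missing regularity by comparing a solution with a time change of itself.

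Section 2 contains notation and definitions. Section 3 proves existence and uniqueness, and Section 4 constructs the examples. The letter $C$ denotes a positive constant that may change from line to line.

\section{Notations, subdifferential operators}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm of a vector or matrix and for the length of an interval, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The space $\sP_2(\mR^m)$ of probability measures with finite second moment carries the Wasserstein distance $W_2$. For a path $k$ and $I=[s,t]$, the total variation is $\var{k}_I=\var{k}_s^t$, and $\osc_Ik=\sup_{r,r'\in I}|k(r)-k(r')|$. Filtrations satisfy the usual conditions, and $B$ is a $d$-dimensional Brownian motion.

\subsection{Subdifferential operators}

Let $\Pi:\mR^m\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, let $D=\{\Pi<\infty\}$, and let $x_0\in D$. Throughout we assume condition (9) of \cite{GRR}:
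\begin{itemize}
\item[(A0)] $D$ is closed, and $|\Pi(x)-\Pi(y)|\le L(1+|x-y|)$ on $D$. There are $r_0,h_0>0$ such that every point of $D$ is within distance $h_0$ of a point $a$ with $\bar B(a,r_0)\subset D$.
\end{itemize}
For instance, (A0) holds for the indicator of a slab, or of any compact convex set with interior points.

\begin{defn}
Let $x$ be a continuous $D$-valued path and $k$ a continuous path of finite variation. We write $\dif k\in\partial\Pi(x)\dif t$ if, for all $s\le t$ and all continuous $D$-valued $y$,
\begin{equation}\label{vi}
\int_s^t\langle y(r)-x(r),\dif k(r)\rangle\le\int_s^t\big(\Pi(y(r))-\Pi(x(r))\big)\dif r .
\end{equation}
\end{defn}

For two such pairs, adding the two inequalities gives
\begin{equation}\label{mono}
\langle x(t)-x'(t),\dif k(t)-\dif k'(t)\rangle\ge0 .
\end{equation}

\begin{lem}[C\'epa \cite{C}]\label{cepa}
Let $H_0$ be a constant symmetric positive definite matrix. For $x_0\in D$ and continuous $M$ with $M(0)=0$, there is a unique pair $(x,k)$ with $k(0)=0$, $x+H_0k=x_0+M$ and $\dif k\in\partial\Pi(x)\dif t$. It depends continuously on $(x_0,M)$.
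\end{lem}

The result is stated in \cite{C} for the identity matrix. The substitution $x\mapsto H_0^{-1/2}x$ gives the general case.

\subsection{Strong and weak solutions of Eq.\,(\ref{eq})}

\begin{defn}
A \emph{weak solution} is a continuous adapted pair $(x,k)$, on a filtered space carrying a Brownian motion $B$, such that $\mE\sup_{t\le T}|x(t)|^2<\infty$, $k(0)=0$, $\dif k\in\partial\Pi(x)\dif t$, and
\[
x(t)+\int_0^tH(x(s),\mu_s)\dif k(s)=x_0+\int_0^tf(x(s),\mu_s)\dif s+\int_0^tg(x(s),\mu_s)\dif B(s),
\]
where $\mu_s$ is the law of $x(s)$. It is \emph{strong} if it is adapted to the augmented filtration of $B$.
\end{defn}

The moment condition makes $t\mapsto\mu_t$ continuous for $W_2$.

\begin{rem}\label{yw}
We shall use the Yamada--Watanabe coupling \cite[Section 5.3.D]{KS}. Take two continuous adapted processes with the same initial law, each given together with a Brownian motion of its filtration. They can be realized on one filtered space with the same initial value and the same Brownian motion, and conditionally independent given these. The joint law of each process with its Brownian motion is preserved, so each still satisfies its own equation.
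\end{rem}

\section{Main results}

The first two assumptions below are those of \cite{WHY}. The third is the smoothness in $x$ required in \cite{GRR}.
\begin{itemize}
\item[(A1)] $|f(x,\mu)-f(y,\nu)|+|g(x,\mu)-g(y,\nu)|\le L(|x-y|+W_2(\mu,\nu))$.
\item[(A2)] $H(x,\mu)$ is symmetric with spectrum in $[a_H,b_H]\subset(0,\infty)$, and
\[
|H(x,\mu)-H(y,\nu)|+|H^{-1}(x,\mu)-H^{-1}(y,\nu)|\le L(|x-y|+W_2(\mu,\nu)).
\]
\item[(A3)] $H(\cdot,\mu)$ is of class $C^2$, with first and second derivatives bounded uniformly in $(x,\mu)$.
\end{itemize}

We begin with two estimates for the system
\begin{equation}\label{sys}
\dif x(t)+H_t\,\dif k(t)=\dif M(t),\qquad \dif k\in\partial\Pi(x)\dif t,
\end{equation}
where $M$ is continuous and $H_t$ is a measurable family of symmetric matrices with spectrum in $[a_H,2b_H]$. Their constants depend only on $m,L,r_0,h_0,a_H,b_H$.

\begin{lem}\label{det}
There are $\varepsilon\in(0,1)$ and $C$ with the following property. Let \eqref{sys} hold on an interval $I$, and suppose that
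\begin{equation}\label{reg}
|I|\le\varepsilon^2,\qquad |H_t-H_r|\le2L(|x(t)-x(r)|+\varepsilon)\quad\text{for all }r,t\in I.
\end{equation}
If $\osc_IM\le\varepsilon$, then $\osc_Ix+\var{k}_I\le C(\osc_IM+|I|^{1/2})$.
\end{lem}

\begin{proof}
Write $I=[s,s']$ and let $\varepsilon\le\vartheta\le1$. The constants below do not depend on $\vartheta$ or $\varepsilon$. Let $t_1$ be the first time at which $|x(t)-x(s)|=\vartheta$, or $s'$ if there is none. Put
\[
p=\sup_{s\le t\le t_1}|x(t)-x(s)|,\qquad v=\var{k}_s^{t_1},\qquad o=\osc_IM .
\]
On $[s,t_1]$ we have $|H_t-H_s|\le4L\vartheta$.

Let $a$ be the point given by (A0) for $x(s)$. In \eqref{vi}, take the supremum over continuous $y$ with values in $\bar B(a,r_0)$. This gives
\[
r_0v\le\int_s^{t_1}\langle x(r)-a,\dif k(r)\rangle+C|I|\le\vartheta v+h_0|k(t_1)-k(s)|+C|I|.
\]
Replacing $H_t$ by $H_s$ in \eqref{sys} shows that $|k(t_1)-k(s)|\le C(p+o+\vartheta v)$. For small $\vartheta$ we conclude that
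\begin{equation}\label{v}
v\le C(p+o+|I|).
\end{equation}

Next let $q(t)=\int_s^tH_r\dif k(r)=M(t)-M(s)-(x(t)-x(s))$. For $t\le t_1$,
\begin{align*}
\langle H_s^{-1}q(t),q(t)\rangle&=2\int_s^t\langle H_s^{-1}q(r),H_r\dif k(r)\rangle\\
&\le C(o+\vartheta p)v+2\int_s^t\langle x(s)-x(r),\dif k(r)\rangle .
\end{align*}
The last integral is at most $C|I|$ by \eqref{vi}. Hence
\[
p^2\le C(o^2+|I|)+C(o+\vartheta p)(p+o+|I|).
\]
Fix $\vartheta$ small. Young's inequality gives $p\le C(o+|I|^{1/2})\le2C\varepsilon$. Now choose $\varepsilon$ so that $2C\varepsilon<\vartheta$. Then $t_1=s'$, and \eqref{v} finishes the proof.
\end{proof}

From now on $\varepsilon$ is fixed. Let the processes in \eqref{sys} be progressively measurable, with $\dif M=f_t\dif t+g_t\dif B$. A deterministic interval is called \emph{regular} if \eqref{reg} holds on it almost surely.

\begin{lem}\label{sto}
Let $I=[s,s']$ be regular and $Q(t)=\int_s^t(1+|f_r|+|g_r|^2)\dif r$. There is a continuous local martingale $Z$, with $Z(s)=0$ and $\dif\langle Z\rangle\le C\dif Q$, such that
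\begin{equation}\label{path}
|x(t)-x(s)|+\var{k}_s^t\le C(1+Q(t))+Z(t),\qquad t\in I.
\end{equation}
Moreover,
\begin{equation}\label{L2}
\big\|\osc_Ix+\var{k}_I\big\|_2\le C\big(\|Q(s')\|_2^{1/2}+\|Q(s')\|_2\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\tau_0=s$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which $|M-M(\tau_j)|=\varepsilon/2$. Put $n(t)=\max\{j:\tau_j\le t\}$ and $\tilde M(t)=M(t)-M(\tau_{n(t)})$. It\^o's formula on each piece gives
\[
\frac{\varepsilon^2}4\,n(t)\le\int_s^t\big(2\langle\tilde M,f_r\rangle+|g_r|^2\big)\dif r+2\int_s^t\langle\tilde M,g_r\dif B\rangle .
\]
Since $|\tilde M|\le1$, we get $n(t)\le CQ(t)+Z_0(t)$ for a local martingale with $\dif\langle Z_0\rangle\le C\dif Q$. Lemma \ref{det}, applied to each of the $n(t)+1$ pieces of $[s,t]$, yields
\[
\osc_{[s,t]}x+\var{k}_s^t\le Cn(t)+C\min\{1,\osc_IM+|I|^{1/2}\}.
\]
This proves \eqref{path}. With Doob's inequality it also proves \eqref{L2}.
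\end{proof}

Suppose $[0,T]$ is divided into finitely many regular intervals, of which $n_t$ meet $[0,t]$. Join their martingales into one, $Z$, and put $\xi=\sup_t(Z(t)-\frac12\langle Z\rangle(t))\ge0$. By \eqref{path} and the maximal inequality for the exponential supermartingale,
\begin{equation}\label{glob}
|x(t)|+\var{k}_0^t\le|x_0|+Cn_t+C\int_0^t(1+|f_r|+|g_r|^2)\dif r+\xi,\qquad P(\xi>u)\le e^{-u}.
\end{equation}

\begin{thm}\label{exist}
Assume {\rm(A0)--(A2)} and \eqref{G} with $\ell(r)=O(\log r)$. Then Eq.\,\eqref{eq} has a weak solution. For every weak solution, $\sup_{t\le T}|x(t)|+\var{k}_0^T$ has finite moments of all orders.
\end{thm}

\begin{proof}
Let $F(w)=w\log w$ for $w\ge e$. For a given solution, $\mu_t$ is uniformly continuous, so all sufficiently short intervals are regular. By \eqref{glob},
\[
e+|x(t)|\le C(1+\xi)+C\int_0^tF(e+|x(r)|)\dif r,
\]
with $C$ depending on the solution. Thus $e+|x(t)|\le(C(1+\xi))^{\exp(CT)}$. Together with \eqref{glob}, this gives the moments. We now construct a solution.

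\emph{Step 1: approximation.} Fix $n\ge6/\varepsilon$. Let $f_n,g_n$ be the radial truncations of $f,g$ at norm $n$. Let $\pi_n$ be a Borel map of $\mR^m$ with countable range and $|\pi_n(x)-x|\le1/n$.

Suppose the process is built up to a deterministic time $t_i$, and let $\nu$ be its law at that time. Freeze $H,f_n,g_n$ at $(\pi_n(x(t_i)),\nu)$ and solve by Lemma \ref{cepa} until $x$ has moved by $1/n$. Then freeze them again at the new rounded position, keeping $\nu$, and continue. These stopping times do not accumulate, by Lemma \ref{det} and the continuity of $M$. For this process all intervals of length at most $\varepsilon^2$ are regular, so \eqref{L2} gives $\|x(t)-x(r)\|_2\le C_n|t-r|^{1/2}$. Let $t_{i+1}$ be the first time at which its law is at $W_2$-distance $1/n$ from $\nu$, and restart there. The times $t_i$ reach $T$ in finitely many steps.

We obtain a solution $(x^n,k^n)$ of \eqref{sys}, with laws $\mu^n_t$. Its coefficients are $H,f_n,g_n$, evaluated within $2/n$ of $x^n(t)$ and within $1/n$ of $\mu^n_t$.

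\emph{Step 2: bounds independent of $n$.} Put $s_0=0$. Let $s_{j+1}$ be the minimum of $T$, of $s_j+\varepsilon^2$, and of the first $t>s_j$ with $W_2(\mu^n_t,\mu^n_{s_j})=\varepsilon/2$. These finitely many intervals are regular. By \eqref{glob}, the function $q(t)=\|F(e+|x^n(t)|)\|_2$ is bounded for each $n$. With constants independent of $n$,
\[
1+|f_t|+|g_t|^2\le C\big(F(e+|x^n(t)|)+q(t)\big).
\]
By \eqref{L2} and $q\ge1$, the integral of $q$ over each interval except the last is at least a fixed $c>0$. So $n_t\le2+C\int_0^tq$. Then \eqref{glob} and comparison give $e+|x^n|\le w$, where, for a constant $C_0\ge e$,
\[
w'=C_0(F(w)+q),\qquad w(0)=C_0(1+\xi).
\]
Let $\bar w\le w$ be the deterministic solution of the same equation with $\bar w(0)=C_0$. We have $(\log(w/\bar w))'\le C_0\log(w/\bar w)$, and hence $w\le\bar w\,(1+\xi)^{\exp(C_0T)}$. Since $F(\alpha\bar w)\le\alpha^2F(\bar w)$ for $\alpha\ge1$, it follows that $q\le CF(\bar w)$. Therefore $\bar w'\le CF(\bar w)$, and $\bar w$ and $q$ are bounded uniformly in $n$. So is every moment of $\sup|x^n|+\var{k^n}_0^T$. Also, all the intervals except the last have length bounded below.

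\emph{Step 3: the limit.} The inputs $M^n$ are tight by Kolmogorov's criterion. By Lemma \ref{det} and Step 2, so are $(x^n,k^n)$. By the Lipschitz conditions and the moment bounds, $(x^n,k^n)$ satisfies the integral form of Eq.\,\eqref{eq}, with its own law, up to an error that tends to zero uniformly in probability.

By Skorokhod's representation we may assume that a subsequence of $(x^n,k^n,\var{k^n}_0^T,B)$ converges almost surely. The moment bounds give $\sup_tW_2(\mu^n_t,\mu_t)\to0$, where $\mu_t$ is the law of the limit. The Stieltjes integrals converge, because the paths converge uniformly and the variations stay bounded. Inequality \eqref{vi} is preserved by lower semicontinuity. Independence of the Brownian increments from the past is preserved, and the stochastic integrals converge by \cite[Theorem 2.2]{KP}. The limit is a weak solution.
\end{proof}

\begin{thm}\label{uniq}
Assume {\rm(A0)--(A3)} and \eqref{G}, where
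\[
\ell(r)=O(\log r),\qquad\liminf_{r\to\infty}\frac{\ell(r)}{\log\log r}=0 .
\]
Then Eq.\,\eqref{eq} has a strong solution, and both pathwise uniqueness and uniqueness in law hold.
\end{thm}

\begin{proof}
Let $(x^i,k^i)$, $i=1,2$, be weak solutions with laws $\mu^i_t$, and write $\mu=\mu^1$. By Remark \ref{yw} we may assume that they are driven by the same Brownian motion. It suffices to prove $x^1=x^2$. Indeed, $k^1=k^2$ then follows because $H$ is invertible, and Theorem \ref{exist} with the Yamada--Watanabe argument gives the remaining assertions.

Let $R\to\infty$ along a sequence on which $\ell(R)/\log\log R\to0$. All statements below are for large $R$ in this sequence. Constants may depend on the two solutions, but not on $R$ or on the parameter $N$.

\emph{Step 1: tails.} Until $|x^i|$ reaches $R$, \eqref{glob} and Gronwall's inequality give $1+|x^i(t)|\le C(1+\xi)e^{C\ell(R)}$. For a large constant $C_1\ge1$, put
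\[
\kappa=e^{C_1\ell(R)}=(\log R)^{o(1)},\qquad N_1=R^{1/2}.
\]
For $1\le N\le N_1$ we have $\kappa N\le R$, and therefore
\begin{gather}
P\Big(\sup_{t\le T}|x^i(t)|\ge\kappa N\Big)\le e^{-4N},\label{tail}\\
1+|f(y,\mu^i_t)|+|g(y,\mu^i_t)|^2\le C\kappa^2N\qquad\text{if }|y|\le\kappa N.\label{rate}
\end{gather}

Call $s^{1/4}-a^{1/4}$ the \emph{width} of the interval $[a,s]$. The length is at most $4T^{3/4}$ times the width. Set
\[
\delta=e^{-N_1},\qquad\omega=\sup\big\{W_2(\mu_s,\mu_t):|t^{1/4}-s^{1/4}|\le\delta\big\}.
\]
By continuity, $\omega\to0$ as $R\to\infty$. We read $\delta/\omega$ as $\infty$ if $\omega=0$.

\emph{Step 2: stability on a short interval.} Let $N_1^{4/5}\le N\le N_1$, and let $I=[a,s]$ have width at most
\begin{equation}\label{width}
\min\{(\kappa^2N)^{-1},\ \delta/\omega\}.
\end{equation}
Let $\lambda\in[1,2]$ and $\theta(t)=a+\lambda(t-a)$, with $\theta(s)\le T$. Fix $i\in\{1,2\}$ and put
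\[
y(t)=x^i(\theta(t)),\qquad k'(t)=\lambda^{-1}\big(k^i(\theta(t))-k^i(a)\big),\qquad\nu_t=\mu^i_{\theta(t)}.
\]
Then $\dif k'\in\partial\Pi(y)\dif t$ and, for a rescaled Brownian motion $B'$,
\[
\dif y+\lambda H(y,\nu_t)\dif k'=\lambda f(y,\nu_t)\dif t+\sqrt\lambda\,g(y,\nu_t)\dif B'\qquad\text{on }I.
\]
Suppose that a copy of $(y,k')$ and a copy $(x,k)$ of $(x^1,k^1-k^1(a))|_I$ are defined on one filtered space and driven by the same Brownian motion. Put
\[
\Delta=x-y,\qquad\beta=\omega+\sup_{t\in I}W_2(\mu_t,\nu_t)+\lambda-1 .
\]
We claim that
\begin{equation}\label{stab}
\sup_{t\in I}\|\Delta(t)\|_2\le C\big(\|\Delta(a)\|_2+\beta|I|^{1/4}+e^{-N}\big).
\end{equation}

Let $\bar\mu_t=\mu_{(j\delta)^4}$ for $j\delta\le t^{1/4}<(j+1)\delta$. Then $W_2(\bar\mu_t,\mu_t)\le\omega$. Let $J(t)$ be the sum of the $W_2$-sizes of the jumps of $\bar\mu$ in $(a,t]$. Each jump is at most $\omega$, so \eqref{width} gives $J(s)\le1+\omega\le2$. Define
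\[
\varphi(t)=e^{-Lb_HJ(t)}\big\langle H^{-1}(x(t),\bar\mu_t)\Delta(t),\Delta(t)\big\rangle,\qquad\psi=\varphi+\beta^2 .
\]
By (A2), $\varphi$ is comparable to $|\Delta|^2$ and has no upward jumps. Also define
\[
U(t)=\var{k}_a^t+\var{k'}_a^t+\int_a^t\big(1+|f(x,\mu_r)|+|g(x,\mu_r)|^2+|f(y,\nu_r)|+|g(y,\nu_r)|^2\big)\dif r .
\]

We apply It\^o's formula between the jumps. The matrices $H^{-1}(x,\bar\mu)H(x,\mu)$ and $\lambda H^{-1}(x,\bar\mu)H(y,\nu)$ differ from the identity by at most $C\sqrt\psi$. By \eqref{mono},
\[
\big\langle H^{-1}(x,\bar\mu)\Delta,\ \lambda H(y,\nu)\dif k'-H(x,\mu)\dif k\big\rangle\le C\psi\,\dif U .
\]
The other coefficients of $\Delta$ satisfy
\begin{align*}
|f(x,\mu)-\lambda f(y,\nu)|&\le C\sqrt\psi\,(1+|f(y,\nu)|),\\
|g(x,\mu)-\sqrt\lambda\,g(y,\nu)|&\le C\sqrt\psi\,(1+|g(y,\nu)|).
\end{align*}
By (A3), the finite variation part of $H^{-1}(x,\bar\mu)$ is dominated by $C\dif U$, and its diffusion coefficient by $C|g(x,\mu)|$. These bounds also control the quadratic and cross variations. Hence, for a continuous local martingale $S$,
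\[
\dif\psi\le C\psi\,\dif U+\dif S,\qquad\dif\langle S\rangle\le C\psi^2\dif U .
\]
It follows that $e^{-C_2U}\psi^2$ is a nonnegative local supermartingale for some constant $C_2$.

Let $\zeta$ be the first time in $I$ at which $|x|\vee|y|\ge\kappa N$, or $s$ if there is none. Since $|I|\to0$ as $R\to\infty$, the interval $I$ is regular for both processes. By \eqref{rate} and \eqref{width}, the integral in $U(\zeta)$ is at most $C$. So \eqref{path} bounds $U(\zeta)$ by a constant plus a martingale with bounded quadratic variation. Using also \eqref{L2} and the moments in Theorem \ref{exist}, we obtain
\[
\mE[e^{pU(\zeta)}\mid\sF_a]\le C_p\quad(p>0),\qquad\|U(s)\|_2\le C|I|^{1/2}.
\]
Put $\Xi=\mE[e^{C_2U(\zeta)}\mid\sF_a]$. Then $1\le\Xi\le C$, and
\[
\mE\Xi-1\le C_2\,\mE\big[U(\zeta)e^{C_2U(\zeta)}\big]\le C|I|^{1/2}.
\]
The supermartingale property and the Cauchy--Schwarz inequality give $\mE[\psi(t\wedge\zeta)\mid\sF_a]\le\psi(a)\Xi^{1/2}\le\psi(a)\Xi$. Subtracting $\beta^2$, we find
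\[
\mE\varphi(t\wedge\zeta)\le C\,\mE\varphi(a)+C\beta^2|I|^{1/2}.
\]
Finally, $\|\Delta(t)1_{\{\zeta<t\}}\|_2\le\|\Delta(t)\|_4P(\zeta<t)^{1/4}\le Ce^{-N}$ by \eqref{tail}. This proves \eqref{stab}.

\emph{Step 3: regularity of the law in time.} We show that
\begin{equation}\label{speed}
\omega\le N_1^{4/5}\,\delta .
\end{equation}
Let $\rho$ be the number \eqref{width} for $N=N_1$. Both $\rho$ and $\delta/\rho$ tend to zero. Take $s<t$ with $t^{1/4}-s^{1/4}\le\delta$, and write $r=s^{1/4}$. If $r\le15\delta$, then \eqref{L2} gives $W_2(\mu_s,\mu_t)\le Ct^{1/2}\le C\delta$.

Otherwise put $h=\min\{r,\rho\}\ge15\delta$, $a=(r-h)^4$, $I=[a,s]$ and $\lambda=(t-a)/(s-a)$. We have $r^3h\le|I|\le4r^3h$ and $t-s\le15r^3\delta$. Consequently
\[
\lambda-1\le15\delta/h\le1,\qquad(\lambda-1)|I|^{1/4}\le C\delta(r/h)^{3/4}\le C\delta\rho^{-3/4}.
\]
Use Step 2 with $i=1$. Since $\theta(u)\le\lambda u$, the function $\theta(u)^{1/4}-u^{1/4}$ is nondecreasing on $I$. It is therefore at most $\delta$, and $W_2(\mu_u,\nu_u)\le\omega$ on $I$. By Remark \ref{yw}, the two copies can be given the same Brownian motion and the same value at time $a$. At time $s$ their laws are $\mu_s$ and $\mu_t$. So \eqref{stab} yields
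\[
W_2(\mu_s,\mu_t)\le C\big(\omega\rho^{1/4}+\delta\rho^{-3/4}\big).
\]
Take the supremum over $s,t$ and absorb the first term on the right. The result is
\[
\omega/\delta\le C\rho^{-3/4}=C\max\{\kappa^2N_1,\ \omega/\delta\}^{3/4}.
\]
Hence $\omega/\delta\le C(\kappa^2N_1)^{3/4}$, which implies \eqref{speed}.

\emph{Step 4: iteration.} Let $\mathcal E(t)=\sup_{r\le t}\|x^1(r)-x^2(r)\|_2$, and let $N_1^{4/5}\le N\le N_1/2$. By \eqref{speed}, we have $\omega\le e^{-N}$, and every interval $[a,s]$ of width at most $(\kappa^2N)^{-1}$ is allowed in Step 2. Apply that step with $i=2$ and $\lambda=1$, so that $\beta\le\omega+\mathcal E(s)$. After absorbing $\mathcal E(s)|I|^{1/4}$, we get $\mathcal E(s)\le C(\mathcal E(a)+e^{-N})$. Thus, for a fixed $p>0$,
\[
\mathcal E(a)\le e^{-N}\quad\Longrightarrow\quad\mathcal E(s)\le e^{-(N-p)} .
\]
Start from $\mathcal E(0)=0$, and apply this on consecutive intervals with $N=N_1/2-jp$, $j=0,1,\dots$, as long as $N\ge N_1^{4/5}$. The available widths add up to
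\[
\sum_j\frac1{\kappa^2(N_1/2-jp)}\ge\frac{\log R}{C\kappa^2}=(\log R)^{1-o(1)} .
\]
For large $R$ this exceeds $T^{1/4}$, so $\mathcal E(T)\le\exp(p-N_1^{4/5})$. Letting $R\to\infty$ gives $\mathcal E(T)=0$.
\end{proof}

\section{Optimality of the growth conditions}

In this section $m=3$, $d=2$, $x=(y,r,z)$ and $x_0=0$. The function $\Pi$ is $0$ on the slab $D=[-1,1]\times\mR^2$ and $+\infty$ outside. Put $\sigma(y)=\sin(\pi y/2)$ and $\Gamma=2(64^2+1)$, and define
\[
H(x)=\begin{pmatrix}1&-64\sigma(y)&-\sigma(y)\tanh z\\-64\sigma(y)&\Gamma&0\\-\sigma(y)\tanh z&0&\Gamma\end{pmatrix},\qquad
g(x)=G(r)\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},
\]
\[
f(\mu)=\Big(0,\ 0,\ \int\tanh z\,\mu(\dif x)\Big),\qquad G(r)^2=\big(2+\sqrt{1+r^2}\big)\,\ell\big(\sqrt{1+r^2}\big).
\]
Here $G>0$, and $\ell(u)$ is either $\log\log(16+u)$ or $(\log(16+u))^p$ with $p>1$.

The two off-diagonal entries in the first row of $H$ have squares adding up to at most $\Gamma/2$. Hence $\langle Hu,u\rangle\ge\frac13|u|^2$. The matrix $H$ and all its derivatives are bounded, and $G$ is smooth and Lipschitz. So (A0)--(A3) and \eqref{G} hold.

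The inclusion $\dif k\in\partial\Pi(x)\dif t$ means that $\dif k=(y,0,0)\dif\Lambda$, where $\Lambda=\var{k}$ increases only when $|y|=1$. Thus Eq.\,\eqref{eq} becomes
\begin{gather}
\dif y=G(r)\dif B_1-y\,\dif\Lambda,\qquad\dif r=G(r)\dif B_2+64\,\dif\Lambda,\label{yr}\\
\dif z=\tanh z\,\dif\Lambda+\mE[\tanh z(t)]\dif t .\label{z}
\end{gather}

System \eqref{yr} is closed and does not involve the law. Given a solution of it, put $A(t)=\int_0^tG(r(s))^2\dif s$. The two martingales $\int G(r)\dif B_i$ are orthogonal and both have quadratic variation $A$. They therefore equal $\hat B_i(A(t))$ for a planar Brownian motion $\hat B$, defined on an extension of the space if necessary. Let $\hat y=\hat B_1-\int\hat y\,\dif\hat\Lambda$ be the reflection of $\hat B_1$ in $[-1,1]$, and let $\hat r=\hat B_2+64\hat\Lambda$. By the uniqueness in Lemma \ref{cepa},
\begin{equation}\label{clock}
\Lambda(t)=\hat\Lambda(A(t)),\qquad A'(t)=G\big(\hat r(A(t))\big)^2 .
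\end{equation}

\begin{lem}\label{rare}
There is $u_0$ such that, for all $u\ge u_0$ and $v\ge1$, the following inequalities hold together with probability at least $u^{-2}e^{-v^2u}$:
\begin{align*}
&G(\hat r(a))^2\ge1+va&&\text{for all }a\le u,\\
&G(\hat r(a))^2\ge16\,a\,\ell(a)\quad\text{and}\quad|\hat\Lambda(a)-a/2|\le a^{2/3}&&\text{for all }a\ge u .
\end{align*}
\end{lem}

\begin{proof}
Consider the three independent events
\begin{align*}
E_1&=\{|\hat\Lambda(a)-a/2|\le a^{2/3}\text{ for all }a\ge u\},\\
E_2&=\{\hat B_2(a)\ge va-1\text{ for all }a\le u\},\\
E_3&=\{\hat B_2(a)-\hat B_2(u)\ge-a\text{ for all }a\ge u\}.
\end{align*}
It\^o's formula gives $\hat\Lambda(a)-a/2=\int_0^a\hat y\,\dif\hat B_1-\hat y(a)^2/2$. The martingale has quadratic variation at most $a$, so it is $o(a^{2/3})$ almost surely. Hence $P(E_1)\ge\frac12$ for large $u$. Likewise $P(E_3)\ge\frac12$.

Let $\tilde P$ be the Cameron--Martin measure that gives $\hat B_2$ the drift $v$ on $[0,u]$. By the reflection principle, $\tilde P(E_2)\ge cu^{-1/2}$ with an absolute constant $c>0$. By the Cauchy--Schwarz inequality, $\tilde P(E_2)^2\le e^{v^2u}P(E_2)$. So $E_1\cap E_2\cap E_3$ has the required probability when $u$ is large.

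On this event $\hat r(a)\ge va-1$ for $a\le u$, and $\hat r(a)\ge31a-64a^{2/3}\ge16a$ for $a\ge u$. The bounds on $G$ follow from its definition.
\end{proof}

\begin{thm}\label{nonuniq}
Let $\ell(u)=\log\log(16+u)$ in the equation above. For every $t_0\ge1$ it has a strong solution on $[0,\infty)$ such that, almost surely, $z(t)=0$ for $t\le t_0$ and $z(t)>0$ for $t>t_0$. These solutions start at $0$, are driven by the same Brownian motion, and have finite moments of all orders. In particular, pathwise uniqueness and uniqueness in law both fail on $[0,T]$ for every $T>1$.
\end{thm}

\begin{proof}
\emph{Step 1: the first two coordinates.} System \eqref{yr} is a planar case of Eq.\,\eqref{eq}. By Theorem \ref{exist}, it has a weak solution with all moments on every bounded interval. The process $\tilde r=r+32y^2$ (compare the Lyapunov function of \cite{MMW}) satisfies
\[
\dif\tilde r=32\,G(r)^2\dif t+G(r)(64y\,\dif B_1+\dif B_2),\qquad r=\tilde r-32y^2 .
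\]
So $(y,\tilde r)$ solves a normally reflected equation in a strip, with locally Lipschitz coefficients. It is pathwise unique by \eqref{mono}, localization and Gronwall's inequality. Hence \eqref{yr} has a strong solution on $[0,\infty)$, which we fix.

\emph{Step 2: fast growth of $\Lambda$.} We claim that, for all large $N$,
\begin{equation}\label{fast}
P\big(\Lambda(s+h)-\Lambda(s)\ge N\text{ for all }s\ge1\big)\ge e^{-N/4},\qquad h=(\log N)^{-2}.
\end{equation}
Use Lemma \ref{rare} with $u=N/(\log N)^3$ and $v=3\log u$. Since $v^2u=o(N)$, its event has probability at least $e^{-N/4}$. On this event, \eqref{clock} shows that $A$ reaches $u$ by time $v^{-1}\log(1+vu)\le\frac12$. From then on $A'\ge16A\log\log u$. Therefore
\[
A(1)\ge u(\log u)^8\ge N(\log N)^3 .
\]
Let $s\ge1$ and $A_+=A(s+h)$. As $A_+\ge e^hA(s)$, we have $A_+-A(s)\ge hA_+/2$. For large $N$ this gives
\[
\Lambda(s+h)-\Lambda(s)\ge\tfrac14hA_+-2A_+^{2/3}\ge\tfrac18hA_+\ge N,
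\]
which proves \eqref{fast}.

\emph{Step 3: a solution of \eqref{z}.} For $\eta>0$ and $t\ge t_0$, consider
\begin{equation}\label{zeta}
z^\eta(t)=\eta+\int_{t_0}^t\tanh z^\eta(s)\,\dif\Lambda(s)+\int_{t_0}^t\mE[\tanh z^\eta(s)]\dif s .
\end{equation}
Start Picard's iteration from $\eta+\Lambda(t)+t$. Since $\tanh$ is increasing and bounded by $1$, the iterates decrease, stay at least $\eta$, and are increasing in $\eta$. By dominated convergence their limit solves \eqref{zeta}. It is thus continuous and nondecreasing in $t$, and it is adapted to the filtration of $B$.

In the same way, $z=\lim_{\eta\downarrow0}z^\eta$ solves \eqref{zeta} with $\eta=0$. Extend it by $0$ on $[0,t_0]$. Then $(y,r,z)$ is a strong solution. It has all moments because $0\le z(t)\le\Lambda(t)+t$.

\emph{Step 4: this solution leaves zero.} Put $N_j=2^j$ and $h_j=(\log N_j)^{-2}$, so that $\sum_jh_j<\infty$. Suppose that $z^\eta(s)\ge e^{-N_j}$ almost surely, at some time $s\ge t_0$. From \eqref{zeta}, $\dif\sinh z^\eta\ge\sinh z^\eta\,\dif\Lambda$. On the event in \eqref{fast} with $N=N_j$ we thus have $\sinh z^\eta(s+h_j)\ge1$. It follows that
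\[
\mE[\tanh z^\eta(t)]\ge\tfrac12e^{-N_j/4}\qquad\text{for }t\ge s+h_j .
\]
The last integral in \eqref{zeta} is deterministic. So, almost surely,
\[
z^\eta(s+2h_j)\ge\tfrac12h_je^{-N_j/4}\ge e^{-N_{j-1}} .
\]
This holds for all $j$ larger than some $j_0$ that does not depend on $\eta$ or $s$.

Given $j\ge j_0$ and $\eta>0$, choose $n>j$ with $e^{-N_n}\le\eta$. Starting at time $t_0$, apply the implication with the indices $n,n-1,\dots,j+1$. We obtain
\[
z^\eta\Big(t_0+2\sum_{i>j}h_i\Big)\ge e^{-N_j}\qquad\text{almost surely.}
\]
The bound does not depend on $\eta$, so it holds for $z$. Since $\sum_{i>j}h_i\to0$ and $z$ is nondecreasing, $z(t)>0$ for every $t>t_0$.
\end{proof}

\begin{thm}\label{nonexist}
Let $\ell(u)=(\log(16+u))^p$ with $p>1$ in the equation above. Then it has no weak solution on $[0,T]$, for any $T>0$. This remains true if $f$ is replaced by $0$ and the moment condition on solutions is dropped.
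\end{thm}

\begin{proof}
Suppose \eqref{yr} has a continuous solution on $[0,T]$. Then $A(T)<\infty$ almost surely. Choose $u\ge u_0$, and then $v\ge1$, so large that
\[
\int_u^\infty\frac{\dif a}{16\,a\,\ell(a)}<\frac T2,\qquad\frac{\log(1+vu)}v<\frac T2 .
\]
The event of Lemma \ref{rare} has positive probability. On it, \eqref{clock} gives
\[
T=\int_0^{A(T)}\frac{\dif a}{G(\hat r(a))^2}<T,
\]
a contradiction.
\end{proof}

\begin{cor}\label{iff}
Fix $T>0$ and a nondecreasing $\ell\ge1$ with $\ell(r)=O(\log r)$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] Pathwise uniqueness holds for every Eq.\,\eqref{eq}, in any dimension, that satisfies {\rm(A0)--(A3)} and \eqref{G} with some constants.
\item[\rm(ii)] Uniqueness in law holds for every such equation.
\item[\rm(iii)] $\displaystyle\liminf_{r\to\infty}\ell(r)/\log\log r=0$.
\end{itemize}
\end{cor}

\begin{proof}
By Theorem \ref{uniq}, (iii) implies (i) and (ii). If (iii) fails, then $\log\log(16+r)\le C\ell(r)$ for all $r\ge0$, so the equation of Theorem \ref{nonuniq} satisfies \eqref{G}. Replacing $(f,g)$ by $(\lambda f,\sqrt\lambda\,g)$ runs its solutions at speed $\lambda$. For $\lambda=2/T$ we get infinitely many strong solutions with distinct laws on $[0,T]$.
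\end{proof}

\begin{rem}\label{why}
In \cite{WHY} the coefficients are normalized by $f(0,\delta_0)=g(0,\delta_0)=0$. Both examples can be given this normalization. Let $x_*=(0,0,-2)$, and multiply $g$ by a smooth function that vanishes at $x_*$ and equals $1$ outside $B(x_*,1)$. For Theorem \ref{nonuniq}, replace $\tanh$ in $f$ by a smooth bounded Lipschitz function that agrees with it on $[0,\infty)$ and vanishes at $-2$. The solutions we constructed have $z\ge0$ and are unaffected. For Theorem \ref{nonexist}, take $f=0$, which forces $z\equiv0$. Finally, move the origin to $x_*$.

The resulting equations satisfy all the hypotheses of Theorems 3.3 and 3.2 of \cite{WHY}, respectively, and contradict their conclusions. In the uniqueness proof there, the differential inequality omits the terms containing $W_2(\mu_t,\mu'_t)$. In the existence proof, It\^o's formula omits the jumps of the frozen matrix at the grid points.
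\end{rem}

\begin{rem}
The example of Theorem \ref{nonuniq} uses three dimensions and has no noise in the direction $z$. We make no claim of sharpness for uniqueness when $m\le2$ or when $gg^*$ is uniformly elliptic. We also do not claim that (A0) and (A3) are the weakest possible hypotheses for Theorem \ref{uniq}.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BNP} M. Bergerhausen, P. Nikolaev and D. J. Pr\"omel, Non-uniqueness for McKean--Vlasov SDEs with H\"older diffusion coefficients, arXiv:2610.15017 (2026).

\bibitem{C} E. C\'epa, Probl\`eme de Skorohod multivoque, \emph{Ann. Probab.} 26 (1998), 500--532.

\bibitem{E} X. Erny, Well-posedness and propagation of chaos for McKean--Vlasov equations with jumps and locally Lipschitz coefficients, arXiv:2102.06472 (2021).

\bibitem{GRR} A. M. Gassous, A. R\u{a}\c{s}canu and E. Rotenstein, Stochastic variational inequalities with oblique subgradients, \emph{Stochastic Process. Appl.} 122 (2012), 2668--2700; arXiv:1102.3634.

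\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{KP} T. G. Kurtz and P. Protter, Weak limit theorems for stochastic integrals and stochastic differential equations, \emph{Ann. Probab.} 19 (1991), 1035--1070.

\bibitem{LS} P.-L. Lions and A.-S. Sznitman, Stochastic differential equations with reflecting boundary conditions, \emph{Comm. Pure Appl. Math.} 37 (1984), 511--537.

\bibitem{MMW} M. V. Menshikov, A. Mijatovi\'c and A. R. Wade, Reflecting Brownian motion in generalized parabolic domains: explosion and superdiffusivity, arXiv:2203.00966 (2022).

\bibitem{MV} A. Mijatovi\'c and F. Virgili, Time-changed reflected diffusions: subdiffusion, superdiffusion and explosion, arXiv:2610.13302 (2026).

\bibitem{QG} H. Qiao and J. Gong, Stability for multivalued McKean--Vlasov stochastic differential equations, arXiv:2106.12080 (2021).

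\bibitem{Sch} M. Scheutzow, Uniqueness and non-uniqueness of solutions of Vlasov--McKean equations, \emph{J. Austral. Math. Soc. Ser. A} 43 (1987), 246--256.

\bibitem{Sz} A.-S. Sznitman, Nonlinear reflecting diffusion process, and the propagation of chaos and fluctuations associated, \emph{J. Funct. Anal.} 56 (1984), 311--336.

\bibitem{T} H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, \emph{Hiroshima Math. J.} 9 (1979), 163--177.

\bibitem{WHY} H. Wu, J. Hu and C. Yuan, McKean--Vlasov multivalued stochastic differential equations with oblique subgradients and related stochastic control problems, arXiv:2207.11422 (version of July 2022).

\end{thebibliography}

\end{document}
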